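\documentclass[10pt]{article}
\usepackage[margin=1in,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathcal{R}_\epsilon}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bK}{\mathbf{K}}\newcommand{\bR}{\mathbf{R}}
\newcommand{\bM}{\mathbf{M}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}\newcommand{\bT}{\mathbf{T}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\be}{\mathbf{e}}\newcommand{\bd}{\mathbf{d}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}\newcommand{\bh}{\mathbf{h}}
\newcommand{\bpi}{\boldsymbol{\pi}}\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}

\newtheorem{theorem}{Theorem}[section]
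\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{approximation}{Approximation}
\newenvironment{toy}[1][]{\paragraph{\textsl{Running example#1}}}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Sharp relative error bounds for corrected phase-type approximations of heavy-tailed queues in a Markovian environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the delay in a MArP/G/1 queue whose service time is heavy-tailed with probability $\epsilon$ and of phase type otherwise. We assume finite means and stability at $\epsilon=0$. For small $\epsilon$, we construct corrected phase-type approximations of every order $n$ and analyze their relative error, uniformly over all delay thresholds. The outcome depends on an index $m\in\{1,2,\dots,\infty\}$ of the heavy-tailed distribution, and every index occurs. For $n<m$ the error is at least one. For $n\ge m$ it is $O(\epsilon^{n+1-m})$, and this order is exact except for finitely many values of one mean in the base model. If the stationary-excess heavy-tailed distribution is subexponential, then $m=1$, we find the leading constant, and we show that a second family of approximations converges in uniform relative error for every stable $\epsilon\in(0,1)$.
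\end{abstract}

\section{Introduction}\label{s.intro}
Large delays in a queue are rare, so an approximation of their probability should be judged by its relative error. Phase-type approximations are easy to compute, but they miss the tail completely when some service times are heavy-tailed. Heavy-tailed asymptotics have the opposite defect, since they give no guarantee at any finite threshold. In this paper, we ask when a phase-type approximation with finitely many heavy-tailed correction terms has a small relative error at \emph{all} thresholds simultaneously, and how small this error is.

Our starting point is the work of Vatamidou, Adan, Vlasiou and Zwart \cite{VAVZ14}. They consider a single server fed by a Markovian Arrival Process (MArP), with service time distribution $(1-\epsilon)F_p+\epsilon F_h$, where $F_p$ is of phase type and $F_h$ is heavy-tailed. Assuming that the roots of a certain determinant are simple, they compute the term of order $\epsilon$ of the delay distribution. Adding it to the delay distribution of the phase-type queue gives a \emph{corrected phase-type approximation}, whose absolute error at each fixed threshold is $o(\epsilon)$ \cite[Proposition~3.6, Theorem~3.7, Proposition~3.8]{VAVZ14}. They also remark, without proof, that the relative error at the tail is $O(\epsilon)$.

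More is known for Poisson arrivals. In that case the same authors \cite{VAVZ13} obtain the full series, bounds on the absolute error, and the tail behavior of the first-order approximations under a subexponential assumption. Albrecher, Bladt and Vatamidou \cite{ABV21} use this series to build approximations of order $n$, for which they bound the absolute error and find the subexponential tail constant. Geiger and Adekpedjou \cite{GA19} and Palmowski and Vatamidou \cite{PV20} treat Gerber--Shiu functions. The latter paper works with a Markov-additive process and expands its scale matrix to all orders. Its final approximation is of first order and assumes simple eigenvalues. For a fixed service time distribution, the subexponential asymptotics of Markov-modulated queues are classical \cite{JL98,Takine01}.

We first extend the expansion of \cite{VAVZ14} to all orders, with no assumption on roots. The series converges in total variation for small $\epsilon$, and its $n$th term is bounded by the tail of a sum of $n$ stationary-excess heavy-tailed service times and one exponential time. Our main result concerns the supremum over all thresholds of the relative error of the series truncated at order $n$. Let $m$ be the least number of such service times with the property that adding one more changes the tail of their sum by a bounded factor only. If $n\ge m$, the error is $O(\epsilon^{n+1-m})$, and this order is exact unless a mean in the base model takes one of at most $n+1-m$ values. If $n<m$, the error is at least one, and the same holds for every approximation built from light-tailed terms and at most $n$ such service times. Apart from a finite mean, we assume nothing about the heavy-tailed distribution.

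When the stationary-excess distribution is subexponential, $m=1$ and the error is $(|\kappa_0|^n+o(1))\epsilon^n$. The constant $\kappa_0$ is explicit and involves the arrival process only through its rate. This proves the remark of \cite{VAVZ14} for that class, in a uniform and sharp form. Some hypothesis is needed, because discrete lognormal distributions on the powers of two realize every finite value of $m$. We also give a second family of approximations, which bound the delay probabilities from below. For this family the order $\epsilon^{n+1-m}$ is exact without exceptions, and in the subexponential case it converges on the whole stability region.

Closely related in spirit is the work of Shimura and Watanabe \cite{SW05} on O-subexponential distributions, a class that goes back to Kl\"uppelberg \cite{K90}. They show that the class is not closed under convolution roots (see also \cite{XFW15}), and they compare the tail of an infinitely divisible distribution with convolution powers of its L\'evy measure. The idea of looking for an O-subexponential convolution power is theirs. What we add is that the first such power fixes the rate of approximation. We also note that, for Poisson arrivals and subexponential tails, an upper bound $O(\epsilon^n)$ follows readily from the series of \cite{VAVZ13} and Kesten's bound.

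The paper proceeds as follows. Section~\ref{s.model} presents the model and the base models. Section~\ref{s.corr} contains the series expansion and the main result, Theorem~\ref{t.main}. Section~\ref{s.ladder} treats the second family, Section~\ref{s.examples} gives examples, and Section~\ref{s.concl} concludes. Appendix~\ref{a.tails} collects results on convolution tails, and Appendix~\ref{a.proofs} contains the remaining proofs.

\section{Presentation of the model}\label{s.model}
Customers arrive at a FIFO single server queue according to a MArP with $N$ states. Transitions without and with an arrival have rate matrices $\bD_0$ and $\bD_1$. The intensity matrix $\bD_0+\bD_1$ is irreducible, with stationary row vector $\bpi$. We write $\be$ for the column vector of ones and $\bd=\bD_1\be$, so that the arrival rate is $\lambda=\bpi\bd>0$. Service times are i.i.d., independent of the arrivals, with distribution
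\[
 G_\epsilon=(1-\epsilon)F_p+\epsilon F_h .
\]
Here $F_p$ is of phase type with mean $\mu_p>0$, and $F_h$ has finite mean $\mu_h$ and no finite exponential moment. \emph{Throughout, we assume that $\lambda\mu_p<1$.} We call $\epsilon\in(0,1)$ \emph{stable} if $\lambda((1-\epsilon)\mu_p+\epsilon\mu_h)<1$. For such $\epsilon$, let $W_\epsilon$ be the stationary delay and $\psi_\epsilon(t)=\pr(W_\epsilon>t)$. The \emph{uniform relative error} of an approximation $f$ is
\[
 \err(f)=\sup_{t\ge0}\Big|\frac{f(t)}{\psi_\epsilon(t)}-1\Big| .
\]

\subsection{Preliminaries}\label{s.prelim}
For a scalar or matrix measure $\sigma$ on $[0,\infty)$, we write $\widehat\sigma$ for its total mass, $\widetilde\sigma(s)$ for its Laplace--Stieltjes transform, and $\overline\sigma(t)=\sigma((t,\infty))$, $t\in\mathbb R$, for its tail. Absolute values, variation measures and inequalities are taken entrywise. We often use that an inequality between tails of non-negative measures, valid on all of $\mathbb R$, is preserved under convolution. The letters $C$ and $c$ denote positive constants that may change from line to line. For $N\times N$ matrices we use the norms
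\[
 \|\bX\|=\max_j\frac1{\pi_j}\sum_i\pi_i|X_{ij}|,\qquad \|\bX\|_*=\bpi|\bX|\be ,
\]
of which the first is submultiplicative. For a measure $G$ and a matrix $\bX$, put
\[
 \Phi_G(\bX)=\bD_0+\bD_1\int e^{\bX y}G(dy),\qquad
 \mathcal H(\bX,G)(dx)=\bD_1\int_{(x,\infty)}e^{\bX(y-x)}G(dy)\,dx,\quad x\ge0 .
\]
We rely on the following classical result. An atom of $G$ at zero is harmless, as customers without work can be absorbed into $\bD_0$ when computing the workload.

\begin{theorem}[\cite{L91,TH94}]\label{t.PK}
Let the service time distribution $G$ give load $\rho<1$. There is an irreducible intensity matrix $\bQ$ with $\bQ=\Phi_G(\bQ)$ and the following property. Let $\bg$ be its stationary vector, let $\bu=(1-\rho)\bg$, and let the row vector of measures $\bv$ be the time-stationary joint distribution of the workload and the state. Then
\[
 \widetilde\bv(s)\big(s\bI+\bD_0+\bD_1\widetilde G(s)\big)=s\bu,\qquad s>0,
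\]
and the delay has distribution $\bv\bd/\lambda$.
\end{theorem}

We use it in its ladder height form, which is also known; see \cite{A91,Takine01}. We include the short derivation together with an estimate that we need later.

\begin{lemma}\label{l.ladder}
Let $\bH=\mathcal H(\bQ,G)$. Then $\bpi(\bI-\widehat\bH)=\bu$, $\|\widehat\bH\|<1$ and $\bv=\bu\sum_{k\ge0}\bH^{*k}$. Moreover, for every intensity matrix $\bX$,
\begin{equation}\label{e.contraction}
 \|\Phi_G(\bX)-\bQ\|_*\le\|\widehat\bH\|\,\|\bX-\bQ\|_* .
\end{equation}
\end{lemma}
\begin{proof} See Appendix~\ref{a.proofs}. \end{proof}

\begin{toy}
As in \cite{VAVZ14}, take Erlang-2 interarrival times whose phases have rate $\nu$, so that $\lambda=\nu/2$. Then
\[
 \bD_0=\begin{pmatrix}-\nu&\nu\\0&-\nu\end{pmatrix},\qquad
 \bD_1=\begin{pmatrix}0&0\\\nu&0\end{pmatrix},\qquad
 \bQ=\begin{pmatrix}-\nu&\nu\\q&-q\end{pmatrix},\qquad \bg=\frac{(q,\nu)}{\nu+q},
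\]
where $q>0$ solves $q^2=\nu^2\widetilde G(\nu+q)$.
\end{toy}

Let $X_1,X_2,\dots$ be i.i.d.\ with the stationary-excess distribution $F^e_h(dx)=\overline F_h(x)\,dx/\mu_h$. Put $S_0=0$ and $S_k=X_1+\dots+X_k$, and let $E_\gamma$ be an independent exponential variable with rate $\gamma$. For $t\in\mathbb R$ and $p\in(0,1)$, define
\[
 a_k(t)=\pr(S_k>t),\qquad b_k(t)=\pr(S_k+E_\gamma>t),\qquad U_p(t)=(1-p)\sum_{k\ge0}p^ka_k(t).
\]
The \emph{index} of $F_h$ is
\begin{equation}\label{e.index}
 m=\inf\Big\{k\ge1:\ \sup_t\frac{a_{k+1}(t)}{a_k(t)}<\infty\Big\}\in\{1,2,\dots,\infty\}.
\end{equation}
Equivalently, $m$ is the least $k\ge1$ with $a_{2k}=O(a_k)$, which says that $S_k$ is O-subexponential. If $F_h^e$ is subexponential, i.e.\ $a_2(t)\sim2a_1(t)$, then $m=1$.

\subsection{Construction of the corrected phase-type approximations}\label{s.construction}
We obtain a base model by giving the heavy-tailed customers a \emph{substitute} service time distribution $A$, with mean $\mu_A$. It is either of phase type or the unit mass $\delta_0$ at zero. We connect the base model to the true model through
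\[
 G_{\epsilon,z}=(1-\epsilon)F_p+(\epsilon-z)A+zF_h,\qquad 0\le z\le\epsilon .
\]
Let $\rho_{\epsilon,z}$ be the corresponding load and $\psi_{\epsilon,z}$ the tail of the delay. The value $z=0$ gives a MArP/PH/1 queue, while $\psi_{\epsilon,\epsilon}=\psi_\epsilon$. Our approximations are the Taylor polynomials of $\psi_{\epsilon,z}(t)$ at $z=0$, evaluated at $z=\epsilon$. The choices $A=F_p$ and $A=\delta_0$ give the \emph{replace} and \emph{discard} base models of \cite{VAVZ13,VAVZ14}.

\section{Corrected approximations of arbitrary order}\label{s.corr}
We first perturb the parameters of the base model, then expand the delay distribution, and finally study the error of the truncated expansion. Constants may depend on $\bD_0,\bD_1,F_p,F_h$ and $A$.

\subsection{Perturbation of the parameters of the base model}
We perturb the matrix $\bQ$ as a whole, so the multiplicities of its eigenvalues play no role.

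\begin{proposition}\label{p.Q}
There is $r>0$ such that the quantities $\bQ_{\epsilon,z}$, $\bg_{\epsilon,z}$ and $\bu_{\epsilon,z}$ of Theorem~\ref{t.PK} for $G_{\epsilon,z}$, $0\le z\le\epsilon<r$, extend to bounded analytic functions on $\mathbb D=\{(\epsilon,z)\in\mathbb C^2:|\epsilon|,|z|<r\}$. Uniformly on $\mathbb D$,
\begin{equation}\label{e.mixing}
 \|e^{\bQ_{\epsilon,z}y}-\be\bg_{\epsilon,z}\|\le Ce^{-cy},\qquad y\ge0 .
\end{equation}
\end{proposition}
\begin{proof} See Appendix~\ref{a.proofs}. \end{proof}

The ladder height measure splits as $\bH_{\epsilon,z}=\bP_{\epsilon,z}+z\bK_{\epsilon,z}$, where
\begin{equation}\label{e.split}
 \bP_{\epsilon,z}=\mathcal H\big(\bQ_{\epsilon,z},(1-\epsilon)F_p+(\epsilon-z)A\big),\qquad
 \bK_{\epsilon,z}=\mathcal H(\bQ_{\epsilon,z},F_h).
\end{equation}
We put $\bR_{\epsilon,z}=\sum_{k\ge0}\bP_{\epsilon,z}^{*k}$, and we mark the coefficient of $z^j$ by a superscript $[j]$. Differentiating the fixed point equation shows that each $\bQ^{[j]}$, $j\ge1$, solves a linear system with the same invertible operator
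\[
 \bX\longmapsto\bX-\int\bP_{\epsilon,0}(dx)\,\bX\,e^{\bQ_{\epsilon,0}x}.
\]
The right-hand side involves only earlier coefficients. For $j=1$ it is $\bD_1\int e^{\bQ_{\epsilon,0}y}(F_h-A)(dy)$.

\begin{remark}\label{r.PH}
For real parameters, $\bR$ is explicit. If the phase-type part in \eqref{e.split} has density $\boldsymbol\alpha e^{\bT y}\boldsymbol\tau$, put $\bB=\bD_1\otimes\boldsymbol\alpha$ and $\bGamma=-(\bQ\oplus\bT)^{-1}(\bI\otimes\boldsymbol\tau)$. Then $\bP(dx)=\bB e^{(\bI\otimes\bT)x}\bGamma\,dx$, and hence $\bR(dx)=\bI\delta_0(dx)+\bB e^{(\bI\otimes\bT+\bGamma\bB)x}\bGamma\,dx$.
\end{remark}

\begin{toy}[ (continued)]
Only $q$ depends on the service times. If $q$ is its value in the base model, the system for $j=1$ gives
\[
 q^{[1]}=\frac{\nu^2\big(\widetilde F_h(\nu+q)-\widetilde A(\nu+q)\big)}{2q-\nu^2\widetilde G_{\epsilon,0}'(\nu+q)} .
\]
The higher coefficients follow by differentiating $q^2=\nu^2\widetilde G_{\epsilon,z}(\nu+q)$ further.
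\end{toy}

\subsection{Delay distribution of the perturbed model}
Define the signed measures $\theta_j=\theta_j^\epsilon$, $j\ge0$, by
\begin{equation}\label{e.recursion}
 \theta_j=\bv^{[j]}\bd/\lambda,\qquad
 \bv^{[j]}=\Big(\bu^{[j]}\delta_0+\sum_{i=1}^j\bv^{[j-i]}*\bH^{[i]}\Big)*\bR_{\epsilon,0},
\end{equation}
and let $\Theta_j=\overline{\theta_j}$. In particular, $\Theta_0=\psi_{\epsilon,0}$ is the phase-type approximation.

\begin{theorem}\label{t.series}
There are $C,\gamma>0$ and $\epsilon_0\in(0,1/(2C)]$ such that, for $0\le z\le\epsilon\le\epsilon_0$, the delay distribution under $G_{\epsilon,z}$ equals $\sum_{j\ge0}z^j\theta_j$, and
\[
 \overline{|\theta_j|}(t)\le C^{j+1}b_j(t),\qquad t\in\mathbb R,\ j\ge0 .
\]
In particular, the series converges geometrically in total variation.
\end{theorem}
\begin{proof} See Appendix~\ref{a.proofs}. \end{proof}

This theorem yields upper bounds on the error. Lower bounds are more delicate, since the $\theta_j$ are signed and cancellations do occur. We obtain them by comparing the delay with a scalar geometric sum. Put
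\begin{equation}\label{e.xi}
 \omega_\epsilon=\frac{\lambda\mu_h}{1-\rho_{\epsilon,0}},\qquad
 \kappa_\epsilon=\frac{\lambda(\mu_h-\mu_A)}{1-\rho_{\epsilon,0}},\qquad
 \xi_{\epsilon,z}=\frac{z\lambda\mu_h}{1-\rho_{\epsilon,z}}=\frac{\omega_\epsilon z}{1-\kappa_\epsilon z}.
\end{equation}

\begin{proposition}\label{p.scalar}
Let $m<\infty$. There are $C,\epsilon_0>0$ such that, for $0<z\le\epsilon\le\epsilon_0$ and $p=\xi_{\epsilon,z}/(1+\xi_{\epsilon,z})$,
\[
 \int_t^\infty\big|\psi_{\epsilon,z}(s)-U_p(s)\big|\,ds\le Ca_m(t),\qquad t\ge0 .
\]
\end{proposition}
\begin{proof} See Appendix~\ref{a.proofs}. \end{proof}

Note that the bound is on the \emph{integral} of the difference. On a long interval where $a_m$ varies little, the difference is therefore negligible on average, and the Markovian environment is visible only through $\lambda$.

\subsection{Corrected approximations and their relative error}

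\begin{approximation}\label{d.taylor}
For $0<\epsilon\le\epsilon_0$, the corrected approximation of order $n\ge1$ with substitute $A$ is
\[
 \varphi_{n,\epsilon}(t):=\sum_{j=0}^n\epsilon^j\Theta_j(t).
\]
\end{approximation}

For $A=F_p$ we have $G_{\epsilon,z}=G_z$, so $\Theta_1(t)$ is the derivative of $\psi_\epsilon(t)$ at $\epsilon=0$. Thus $\varphi_{1,\epsilon}$ is then the corrected replace approximation of \cite{VAVZ14}. For $A=\delta_0$, it is a variant of their corrected discard approximation, in which some coefficients are taken from the replace model instead. We can now state our main result.

\begin{theorem}\label{t.main}
Let $m$ be the index \eqref{e.index} and let $n\ge1$.
\begin{enumerate}
\item Suppose that $n<m$ and that $\epsilon$ is stable. Let $f$ satisfy $|f(t)|\le C\,\pr(S_n+E_\gamma>t)$, $t\ge0$, for some $C,\gamma>0$, which may depend on $\epsilon$. Then
\[
 \liminf_{t\to\infty}\frac{|f(t)|}{\psi_\epsilon(t)}=0,\qquad\text{and so}\qquad\err(f)\ge1 .
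\]
This applies in particular to $f=\varphi_{n,\epsilon}$.
\item Suppose that $n\ge m$. There are $C,\epsilon_0>0$, not depending on $n$, such that
\[
 \err(\varphi_{n,\epsilon})\le C^{n+1}\epsilon^{n+1-m},\qquad 0<\epsilon\le\epsilon_0 .
\]
\item Suppose that $n\ge m$. There is a set $\mathcal X_n$ of at most $n+1-m$ numbers, depending only on $F_h$ and $n$, such that
\[
 \liminf_{\epsilon\downarrow0}\ \epsilon^{-(n+1-m)}\,\err(\varphi_{n,\epsilon})>0\qquad\text{whenever }\mu_A\notin\mathcal X_n .
\]
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{a.proofs}. \end{proof}

Hence the uniform relative error of order $n$ vanishes as $\epsilon\downarrow0$ if and only if $n\ge m$. For $n=1$, the condition is that $F_h^e$ is O-subexponential. In the subexponential case we can identify the constant.

\begin{theorem}\label{t.subexp}
Suppose that $F_h^e$ is subexponential, and let $n\ge1$. For all sufficiently small $\epsilon>0$,
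\begin{equation}\label{e.taillimit}
 \lim_{t\to\infty}\frac{\psi_\epsilon(t)-\varphi_{n,\epsilon}(t)}{\psi_\epsilon(t)}=(\kappa_\epsilon\epsilon)^n .
\end{equation}
Moreover,
\[
 \lim_{\epsilon\downarrow0}\epsilon^{-n}\,\err(\varphi_{n,\epsilon})=|\kappa_0|^n=\Big(\frac{\lambda|\mu_h-\mu_A|}{1-\lambda\mu_p}\Big)^n .
\]
\end{theorem}
\begin{proof} See Appendix~\ref{a.proofs}. \end{proof}

\begin{remark}
For Poisson arrivals and $n=1$, the tail constants of the replace and discard approximations were found in \cite{VAVZ13}. Theorem~\ref{t.subexp} suggests taking $A$ exponential with mean $\mu_h$, at the cost of one extra phase. For subexponential $F_h^e$, the approximation is then asymptotically exact at the tail and has uniform relative error $o(\epsilon^n)$. This also shows that the exceptional set in Theorem~\ref{t.main} cannot be dropped.
\end{remark}

\section{Corrected ladder approximation}\label{s.ladder}
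Theorem~\ref{t.series} requires $\epsilon$ to be small. We now avoid this restriction by not expanding the matrix $\bQ$. For a stable $\epsilon$, let $\bQ$ and $\bu$ belong to $G_\epsilon$. By \eqref{e.contraction}, iterating $\Phi_{G_\epsilon}$ from any intensity matrix gives $\bQ$ with geometric speed. As in \eqref{e.split} with $z=\epsilon$, put
\[
 \bP=\mathcal H(\bQ,(1-\epsilon)F_p),\qquad\bK=\mathcal H(\bQ,F_h),\qquad\bR=\sum_{k\ge0}\bP^{*k},\qquad\bM=\epsilon\bK*\bR .
\]
Sorting the non-negative terms of $\sum_k(\bP+\epsilon\bK)^{*k}$ by the number of factors $\bK$, we get from Lemma~\ref{l.ladder}
\begin{equation}\label{e.positive}
 \psi_\epsilon(t)=\sum_{k\ge0}\epsilon^k\ell_k(t),\qquad \ell_k(t)=\lambda^{-1}\bu\,\overline{\bR*(\bK*\bR)^{*k}}(t)\,\bd .
\end{equation}
For Poisson arrivals, this is the discard series of \cite{VAVZ13}; see also \cite[Theorem~2.2]{ABV21}.

\begin{approximation}
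For stable $\epsilon$, the corrected ladder approximation of order $n\ge1$ is
\[
 \varphi^\circ_{n,\epsilon}(t):=\sum_{k=0}^n\epsilon^k\ell_k(t).
\]
\end{approximation}

\begin{theorem}\label{t.ladder}
Let $\epsilon$ be stable, and let $\varrho$ be the spectral radius of $\widehat\bM$.
\begin{enumerate}
\item We have $\varrho<1$ and $0\le\psi_\epsilon(t)-\varphi^\circ_{n,\epsilon}(t)\le\bpi\widehat\bM^{n+1}\bd/\lambda$ for $t\ge0$. The upper bound is attained at $t=0$.
\item If $n<m$, then $\err(\varphi^\circ_{n,\epsilon})\ge1$. If $n\ge m$, then $\epsilon^{-(n+1-m)}\err(\varphi^\circ_{n,\epsilon})$ stays between two positive constants as $\epsilon\downarrow0$.
\item If $F_h^e$ is subexponential, then $\err(\varphi^\circ_{n,\epsilon})^{1/n}\to\varrho$ as $n\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{a.proofs}. \end{proof}

\section{Examples}\label{s.examples}
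The numerical experiments of \cite{VAVZ14} have $\mu_p=1/3$, $\mu_h=1/2$, and a regularly varying $F_h^e$. So Theorem~\ref{t.subexp} applies. The constant $\kappa_0$ is positive for both base models, and it is three times as large for discard as for replace. This is in line with their observations that both approximations underestimate the tail and that replace is the more accurate one. For $\epsilon=0.01$ and load $0.812845$, the quantity $\kappa_\epsilon\epsilon$ is about $0.021$ for $A=F_p$ and $0.061$ for $A=\delta_0$. It is zero when $\mu_A=\mu_h$.

Larger indices arise already for service times that are powers of two and have a lognormal profile.

\begin{proposition}\label{p.example}
Let $F_h$ put mass $f_j$ at $2^j$, $j\ge0$. If $f_j$ is proportional to $2^{-\vartheta j^2/2}$ with $\vartheta>0$, then $m=\lceil\vartheta\rceil$. If $f_j$ is proportional to $2^{-j^3}$, then $m=\infty$.
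\end{proposition}
\begin{proof} See Appendix~\ref{a.proofs}. \end{proof}

These distributions are heavy-tailed and have all moments finite. For $\vartheta=3$, say, the approximations of orders one and two have uniform relative error at least one, however small $\epsilon$ is. The approximation of order three has error $O(\epsilon)$.

\section{Conclusions}\label{s.concl}
The number of correction terms needed for a vanishing uniform relative error is exactly the index $m$ of the heavy-tailed distribution, whatever the Markovian arrival process. Each further term improves the error bound by a factor of order $\epsilon$. Our constants are for a fixed model, and we make no claim of uniformity as the load tends to one.

\appendix
\section{Results on convolution tails}\label{a.tails}
The inequality in part (a) below is the known new-worse-than-used property of geometric sums \cite{B90}. Bounds like those in part (b) are standard for O-subexponential distributions \cite{SW05}.

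\begin{lemma}\label{l.tails}
Let $p\in(0,1)$ and $\gamma>0$.
\begin{enumerate}
\item[(a)] We have $U_p\ge p^ka_k$ for all $k$, and $U_p(s+t)\ge U_p(s)U_p(t)$ for $s,t\ge0$. For every $\beta>0$, $\inf_{t\ge0}e^{\beta t}U_p(t)>0$.
\item[(b)] If $m<\infty$, then $a_k\le b_k\le C^{k+1}a_m$ on $\mathbb R$ for all $k\ge0$. Also, there is $p_0\in(0,1)$, depending only on $F_h$, with $U_p\le2a_m$ for $p\le p_0$.
\item[(c)] If $1\le n<m$, then $\inf_{t\ge0}b_n(t)/U_p(t)=0$.
\item[(d)] If $m<\infty$, there are $s_1,s_2,\ldots\ge0$ and $C$, depending only on $F_h$, such that $a_m(s_j)\le Ca_m(s_j+j)$ for all $j$, and $a_{m-1}(s_j)/a_m(s_j)\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\tau(t)=\min\{k\ge0:S_k>t\}$. Then $a_k(t)=\pr(\tau(t)\le k)$ and $U_p(t)=\E p^{\tau(t)}$, which gives the first claim. Restarting the walk at $\tau(s)$ shows that $\tau(s+t)\le\tau(s)+\tau'$, where $\tau'$ is a copy of $\tau(t)$ independent of $\tau(s)$. This gives the second claim. Like $F_h$, the distribution $F_h^e$ has no exponential moment. So there is $s>0$ with $U_p(s)\ge pa_1(s)\ge e^{-\beta s}$, and then $U_p(t)\ge U_p(s)^{\lfloor t/s\rfloor+1}\ge e^{-\beta(t+s)}$.

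Since $U_p$ is non-increasing and equals one on $(-\infty,0)$, part (a) implies
\begin{equation}\label{e.shift}
 a_k(t-y)\le p^{-k}\frac{U_p(t)}{U_p(y)}\quad(t,y\ge0),\qquad\qquad\E\frac1{U_p(E_\gamma)}<\infty .
\end{equation}

(b) Let $a_{m+1}\le C_0a_m$ with $C_0\ge1$. By convolution, $a_{k+1}\le C_0a_k$ for $k\ge m$. Hence $a_k\le C_0^ka_m$ for all $k$, and $U_p\le2a_m$ for $p\le p_0=1/(2C_0)$. For $t\ge0$, \eqref{e.shift} gives $b_k(t)\le C_0^k\,\E a_m(t-E_\gamma)\le CC_0^kU_{p_0}(t)$. For $t<0$ there is nothing to prove.

(c) Suppose that $U_p\le C_1b_n$ on $[0,\infty)$. By \eqref{e.shift}, for $t,y\ge0$,
\[
 b_n(t)\le a_n(t-y)+p^{-n}U_p(t)\,\E\big[1/U_p(E_\gamma);E_\gamma>y\big].
\]
Fix $y$ so large that the last term is at most $U_p(t)/(2C_1)$. Then $U_p(t)\le2C_1a_n(t-y)$ for all $t\ge0$, and therefore
\[
 2C_1a_n(t)\ge U_p(t+y)\ge U_p(y)p^{n+1}a_{n+1}(t).
\]
This contradicts $n<m$.

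(d) Write $U=U_{p_0}$, so that $p_0^ma_m\le U\le2a_m$. Given $j$, use (a) to choose $k$ with $U(kj)>2^{-k}$. Next choose $t\ge0$ with $a_{m-1}(t)\le2^{-k}U(t)/j$. This is possible by the minimality of $m$ if $m\ge2$, and because $a_0(t)=0$ if $m=1$. As $U(t+kj)>2^{-k}U(t)$, some point $s_j\in\{t,t+j,\dots,t+(k-1)j\}$ satisfies $U(s_j+j)\ge U(s_j)/2$. Moreover, $a_{m-1}(s_j)\le a_{m-1}(t)\le U(t+kj)/j\le U(s_j)/j$.
\end{proof}

We also need the following standard facts \cite[Chapter~3]{FKZ13}.

\begin{lemma}\label{l.subexp}
Let $F_h^e$ be subexponential. As $t\to\infty$, we have $a_1(t+y)\sim a_1(t)$ for each fixed $y$, $e^{-\beta t}=o(a_1(t))$ for each $\beta>0$, and $U_p(t)\sim\frac p{1-p}a_1(t)$. If finite non-negative measures satisfy $\overline{\sigma_i}(t)/a_1(t)\to c_i\in[0,\infty)$, $i=1,2$, then $\overline{\sigma_1*\sigma_2}(t)/a_1(t)\to c_1\widehat\sigma_2+c_2\widehat\sigma_1$.
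\end{lemma}

\section{Proofs}\label{a.proofs}
We decrease $r$ and $\epsilon_0$ finitely many times without renaming them, always keeping $\epsilon_0\le r/2$. We drop the subscripts $\epsilon,z$ when no confusion can arise.

\begin{proof}[Proof of Lemma~\ref{l.ladder}]
Since $\int_0^ye^{-sx}e^{\bQ(y-x)}dx\,(s\bI+\bQ)=e^{\bQ y}-e^{-sy}\bI$, the equation $\bQ=\Phi_G(\bQ)$ gives
\[
 (\bI-\widetilde\bH(s))(s\bI+\bQ)=s\bI+\bD_0+\bD_1\widetilde G(s).
\]
Also $s\bu=\bu(s\bI+\bQ)$. For large $s$ we may cancel $s\bI+\bQ$ in Theorem~\ref{t.PK}, and we obtain $\bv=\bu\delta_0+\bv*\bH$. Taking total masses gives $\bpi=\bu+\bpi\widehat\bH$. All entries of $\bu$ are positive, so $\|\widehat\bH\|<1$, and iteration gives the series for $\bv$.

Next, $e^{\bX y}-e^{\bQ y}=\int_0^ye^{\bQ(y-x)}(\bX-\bQ)e^{\bX x}dx$, so that
\begin{equation}\label{e.duhamel}
 \Phi_G(\bX)-\bQ=\int\bH(dx)(\bX-\bQ)e^{\bX x}.
\end{equation}
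Now \eqref{e.contraction} follows, because $e^{\bX x}$ is stochastic and $\bpi\widehat\bH\le\|\widehat\bH\|\bpi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.Q}]
Let $\bQ_0$ and $\bH_0$ belong to $F_p$, and let $\mathcal Z=\{\bX\in\mathbb C^{N\times N}:\bX\be=0\}$. Zero is a simple eigenvalue of $\bQ_0$, and the other eigenvalues have negative real part. Every $\bX\in\mathcal Z$ has the eigenvalue zero. Integrating the resolvent along fixed contours around zero and around the rest of the spectrum of $\bQ_0$, we find that
\[
 e^{\bX y}=\be\bg(\bX)+O(e^{-cy})
\]
uniformly in a neighborhood of $\bQ_0$ in $\mathcal Z$, with $\bg(\bX)$ analytic. In particular, $e^{\bX y}$ is uniformly bounded there. Hence $(\bX,\epsilon,z)\mapsto\bX-\Phi_{G_{\epsilon,z}}(\bX)$ is analytic. It takes values in $\mathcal Z$, since $G_{\epsilon,z}$ has total mass one for all complex $\epsilon$ and $z$.

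By \eqref{e.duhamel}, its derivative with respect to $\bX$ at $(\bQ_0,0,0)$ is $\bY\mapsto\bY-\int\bH_0(dx)\bY e^{\bQ_0x}$. The integral has $\|\cdot\|_*$-norm at most $\|\widehat\bH_0\|\,\|\bY\|_*$, so the derivative is invertible. The implicit function theorem gives an analytic solution for small $(\epsilon,z)$, which is the only solution near $\bQ_0$.

It remains to identify this solution. For $0\le z\le\epsilon$, let $\bQ'$ be the matrix of Theorem~\ref{t.PK} for $G_{\epsilon,z}$. The measure $G_{\epsilon,z}-F_p$ has total variation at most $2\epsilon$, so \eqref{e.contraction} gives
\[
 \|\bQ'-\bQ_0\|_*\le\|\Phi_{G_{\epsilon,z}}(\bQ')-\Phi_{F_p}(\bQ')\|_*+\|\Phi_{F_p}(\bQ')-\bQ_0\|_*\le2\lambda\epsilon+\|\widehat\bH_0\|\,\|\bQ'-\bQ_0\|_* .
\]
Thus $\bQ'-\bQ_0=O(\epsilon)$, and $\bQ'$ is the analytic solution when $\epsilon$ is small. Finally, set $\bg_{\epsilon,z}=\bg(\bQ_{\epsilon,z})$ and $\bu_{\epsilon,z}=(1-\rho_{\epsilon,z})\bg_{\epsilon,z}$.
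\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.series}]
For each $x$, the densities of $\bP$ and $\bK$ are analytic on $\mathbb D$. By \eqref{e.mixing}, they are bounded by $Ce^{-cx}$ and $C\overline F_h(x)$, respectively. By Cauchy's estimates, $\bP$ and $\bK$ are therefore analytic in total variation. The number $\|\int e^{\gamma x}|\bP|(dx)\|$ is continuous in $(\gamma,\epsilon,z)$ near the origin, where it equals $\|\widehat\bH_0\|<1$. So we may choose $\gamma>0$ and decrease $r$ to make it at most $1-c$ on $\mathbb D$. Then $\bR$ is analytic, and the sum $\sigma$ of the entries of $|\bR|$ satisfies $\int e^{\gamma x}\sigma(dx)\le C$. By Markov's inequality, $\overline{\sigma^{*(k+1)}}(t)\le C^{k+1}\pr(E_\gamma>t)$ on $\mathbb R$.

Put $\bY_k=\bR*(\bK*\bR)^{*k}$. Every entry of $|\bY_k|$ is at most $C^{k+1}\sigma^{*(k+1)}*(F_h^e)^{*k}$. Hence, entrywise and uniformly on $\mathbb D$,
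\begin{equation}\label{e.Yk}
 \overline{|\bY_k|}(t)\le C^{k+1}b_k(t),\qquad t\in\mathbb R,\ k\ge0 .
\end{equation}
Decrease $r$ so that $Cr\le1/2$. Then $\bv=\bu\sum_kz^k\bY_k$ is analytic on $\mathbb D$ in total variation, and it satisfies $\bv=\bu\delta_0+\bv*(\bP+z\bK)$. Comparing coefficients of $z^j$ gives \eqref{e.recursion}. For $0\le z\le\epsilon$ all terms are non-negative and $\sum_kz^k\bY_k=\sum_k\bH^{*k}$, so $\bv\bd/\lambda$ is the delay distribution. Finally,
\[
 \theta_j=\sum_{k=0}^j\frac1{2\pi i\lambda}\oint_{|z|=r/2}z^{k-j-1}\,\bu\bY_k\bd\,dz .
\]
Together with \eqref{e.Yk} and $b_k\le b_j$, this gives the bound on $\overline{|\theta_j|}$, with a larger $C$.
\end{proof}

From now on, $\psi_{\epsilon,z}(t)=\overline\bv(t)\bd/\lambda$ also denotes the analytic extension. If $m<\infty$, we combine the last proof with Lemma~\ref{l.tails}(b) and decrease $r$. This gives, on $\mathbb R$ and uniformly on $\mathbb D$,
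\begin{equation}\label{e.dominated}
 \overline{|\bY_k|}\le C^{k+1}a_m,\qquad|\Theta_k|\le C^{k+1}a_m,\qquad
 \sum_k|z|^k\,\overline{|\bY_k|}\le Ca_m,\qquad|\psi_{\epsilon,z}|\le Ca_m .
\end{equation}
The next lemma supplies a bound in the other direction.

\begin{lemma}\label{l.lower}
For each stable $\epsilon$ there is $c\in(0,1)$ such that $\ell_k\ge c^{k+1}a_k$ for all $k\ge0$. One $c$ works for all $\epsilon\in(0,\epsilon_0]$. Moreover, $\inf_{0<\epsilon\le\epsilon_0}\psi_\epsilon(t)>0$ for each $t\ge0$.
\end{lemma}
\begin{proof}
As $\bQ$ is irreducible, $e^{\bQ}\bd\ge c_1\be$ for some $c_1>0$, and hence $e^{\bQ s}\bd\ge c_1\be$ for all $s\ge1$. Therefore
\begin{equation}\label{e.minor}
 \bP(dx)\bd\ge c_1(1-\epsilon)\overline F_p(x+1)\,dx\;\bd,\qquad\bK(dx)\bd\ge c_1\overline F_h(x+1)\,dx\;\bd .
\end{equation}
Let $\sigma$ be the convolution of the two scalar measures on the right, so that $(\bP*\bK)\bd\ge\sigma\bd$. The first of them gives positive mass to $[1,2]$, since $F_p$ has unbounded support. The second has tail $c_1\mu_ha_1(\max\{t+1,1\})$. Hence $\overline\sigma(t)\ge ca_1(\max\{t,1\})\ge ca_1(1)a_1(t)$ on $\mathbb R$.

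Since $\bR\ge\bP$ and $\bR\ge\bI\delta_0$, we have $\bY_k\ge(\bP*\bK)^{*k}$. Thus $\ell_k\ge\lambda^{-1}(\bu\bd)\,\overline{\sigma^{*k}}$, which proves the first claim. The constants are uniform for small $\epsilon$ by Proposition~\ref{p.Q}. The last claim follows from $\psi_\epsilon(t)\ge\lambda^{-1}\bu\overline\bP(t)\bd$ and \eqref{e.minor}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.scalar}]
Write $\bH=\bH^\circ+\bDelta$, where
\[
 \bH^\circ=\widehat\bH\delta_0+z\mu_h\,\bd\bg\,(F_h^e-\delta_0).
\]
The measure $\bDelta$ has total mass zero, so $\overline\bDelta(s)=0$ for $s<0$. For $s\ge0$, \eqref{e.mixing} gives
\begin{equation}\label{e.Ktail}
 \overline\bK(s)-\mu_ha_1(s)\,\bd\bg=\bD_1\int_{(s,\infty)}\int_0^{y-s}\big(e^{\bQ x}-\be\bg\big)\,dx\,F_h(dy)=O\big(\overline F_h(s)\big).
\end{equation}
Hence $|\overline\bDelta(s)|\le C(e^{-\gamma s}+\overline F_h(s))$ for $s\ge0$. By Lemma~\ref{l.tails}(b),
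\begin{equation}\label{e.Delta}
 \int_t^\infty|\overline\bDelta(s)|\,ds\le C\big(b_0(t)+a_1(t)\big)\le Ca_m(t),\qquad t\in\mathbb R .
\end{equation}

Let $\Omega=(1-p)\sum_kp^k(F_h^e)^{*k}$, whose tail is $U_p$. It is the convolution inverse of $\delta_0-\xi(F_h^e-\delta_0)$. Using $\bpi(\bI-\widehat\bH)=\bu$ and $z\mu_h\bpi\bd\bg=\xi\bu$, we find
\[
 \bpi(\bI\delta_0-\bH^\circ)=\bu\big(\delta_0-\xi(F_h^e-\delta_0)\big),\qquad\text{and so}\qquad
 \bpi\,\Omega*(\bI\delta_0-\bH)=\bu\delta_0-\bpi\,\Omega*\bDelta .
\]
Convolving on the right with $\bY=\sum_k\bH^{*k}$ gives $\bv-\bpi\Omega=\bpi\,\Omega*\bDelta*\bY$. As $\bpi\bd=\lambda$, it follows that
\[
 \psi_{\epsilon,z}(s)-U_p(s)=\lambda^{-1}\bpi\iint\Omega(dx)\,\overline\bDelta(s-x-y)\,\bY(dy)\,\bd .
\]
For small $\epsilon_0$ we have $p\le p_0$, so the tails of $\Omega$ and $\bY$ are at most $Ca_m$, by Lemma~\ref{l.tails}(b) and \eqref{e.dominated}. We take absolute values, integrate over $s>t$, and use \eqref{e.Delta}. The result is at most $Ca_{3m}(t)\le Ca_m(t)$.
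\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.main}]
\emph{Part 1.} By \eqref{e.positive} and Lemma~\ref{l.lower}, $\psi_\epsilon\ge cU_{c\epsilon}$. Lemma~\ref{l.tails}(c) then gives $\inf_{t\ge0}b_n(t)/\psi_\epsilon(t)=0$. This ratio is bounded away from zero on bounded intervals, so its lower limit at infinity is zero. The function $\varphi_{n,\epsilon}$ satisfies the hypothesis by Theorem~\ref{t.series}.

\emph{Part 2.} By \eqref{e.dominated}, for small $\epsilon$,
\[
 |\psi_\epsilon-\varphi_{n,\epsilon}|\le\sum_{j>n}\epsilon^jC^{j+1}a_m\le2C(C\epsilon)^{n+1}a_m .
\]
On the other hand, $\psi_\epsilon\ge c^{m+1}\epsilon^ma_m$ by Lemma~\ref{l.lower}.

\emph{Part 3.} Take the points $s_j$ of Lemma~\ref{l.tails}(d), and define the averages
\[
 \langle f\rangle_j=\int_{s_j}^{s_j+j}f(s)\,ds\Big/\int_{s_j}^{s_j+j}a_m(s)\,ds .
\]
By Lemma~\ref{l.tails}(b), $\langle a_k\rangle_j\le C^{k+1}$. We pass to a subsequence, depending only on $F_h$, along which $\langle a_k\rangle_j\to\alpha_k$ for every $k$. Clearly $\alpha_m=1$. For $k<m$ we have $\alpha_k=0$, since $\langle a_k\rangle_j\le a_{m-1}(s_j)/a_m(s_j+j)\to0$. Consequently, the function
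\[
 \phi(\xi)=\frac1{1+\xi}\sum_{k\ge m}\alpha_k\Big(\frac\xi{1+\xi}\Big)^k=\sum_{k\ge m}\phi_k\xi^k
\]
is analytic near zero, depends only on $F_h$, and has $\phi_m=1$.

Let $0<z\le\epsilon\le\epsilon_0$. With $p$ as in Proposition~\ref{p.scalar},
\[
 |\langle\psi_{\epsilon,z}-U_p\rangle_j|\le\frac{Ca_m(s_j)}{j\,a_m(s_j+j)}\le\frac Cj .
\]
Dominated convergence in the series for $U_p$ now gives
\begin{equation}\label{e.limit}
 \langle\psi_{\epsilon,z}\rangle_j\longrightarrow\phi(\xi_{\epsilon,z}).
\end{equation}
After decreasing $r$, both sides are analytic on $\mathbb D$, and the left-hand sides are uniformly bounded by \eqref{e.dominated}. An analytic function on $\mathbb D$ is determined by its values on a non-empty open subset of $\mathbb R^2$. By Montel's theorem, \eqref{e.limit} therefore holds locally uniformly on $\mathbb D$, and the Taylor coefficients in $z$ converge as well.

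Put $\chi=1-\mu_A/\mu_h$, so that $\kappa_\epsilon=\chi\omega_\epsilon$. Expanding \eqref{e.xi}, we obtain
\[
 \phi(\xi_{\epsilon,z})=\sum_{l\ge m}\Pi_l(\chi)(\omega_\epsilon z)^l,\qquad
 \Pi_l(\chi)=\sum_{k=m}^l\binom{l-1}{k-1}\phi_k\,\chi^{l-k}.
\]
Since $\phi_m=1$, the polynomial $\Pi_l$ has degree exactly $l-m$, and $\Pi_m=1$. Now let $j\to\infty$ in the inequality $|\langle\psi_\epsilon-\varphi_{n,\epsilon}\rangle_j|\le\err(\varphi_{n,\epsilon})\langle\psi_\epsilon\rangle_j$. For small $\epsilon$ this yields
\[
 \err(\varphi_{n,\epsilon})\ge\frac{\big|\sum_{l>n}\Pi_l(\chi)(\omega_\epsilon\epsilon)^l\big|}{\sum_{l\ge m}\Pi_l(\chi)(\omega_\epsilon\epsilon)^l}
 =(\omega_0\epsilon)^{n+1-m}\big(|\Pi_{n+1}(\chi)|+O(\epsilon)\big).
\]
It remains to take $\mathcal X_n=\{\mu\ge0:\Pi_{n+1}(1-\mu/\mu_h)=0\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.subexp}]
Here $m=1$. Let $0<z\le\epsilon\le\epsilon_0$. Both $\psi_{\epsilon,z}$ and $U_p$ are non-increasing, so Proposition~\ref{p.scalar} gives, for $t\ge L>0$,
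\[
 U_p(t+L)-Ca_1(t)/L\le\psi_{\epsilon,z}(t)\le U_p(t-L)+Ca_1(t-L)/L .
\]
Let $t\to\infty$ and then $L\to\infty$. By Lemma~\ref{l.subexp}, we recover the classical relation $\psi_{\epsilon,z}(t)/a_1(t)\to\xi_{\epsilon,z}$. The argument following \eqref{e.limit} shows that it holds locally uniformly on $\mathbb D$. Thus, for each $k\ge1$,
\begin{equation}\label{e.coefflimit}
 \Theta_k(t)/a_1(t)\longrightarrow\omega_\epsilon\kappa_\epsilon^{k-1}\qquad\text{as }t\to\infty,\text{ uniformly in }0\le\epsilon\le\epsilon_0 .
\end{equation}
Also $\Theta_0(t)/a_1(t)\to0$. Hence $\varphi_{n,\epsilon}(t)/a_1(t)\to\xi_{\epsilon,\epsilon}\big(1-(\kappa_\epsilon\epsilon)^n\big)$. This proves \eqref{e.taillimit}, and it shows that $\err(\varphi_{n,\epsilon})\ge|\kappa_\epsilon\epsilon|^n$.

For the upper bound, \eqref{e.dominated} and $\Theta_0\ge0$ give, for fixed $n$,
\[
 |\psi_\epsilon-\varphi_{n,\epsilon}|\le\epsilon^{n+1}\big(|\Theta_{n+1}|+C\epsilon a_1\big),\qquad
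 \psi_\epsilon\ge\epsilon\big(\Theta_1-C\epsilon a_1\big).
\]
Fix $\delta\in(0,\omega_0)$. By \eqref{e.coefflimit}, there is $t_0$ such that, for all $t\ge t_0$ and all small $\epsilon$, the relative error at $t$ is at most
\[
 \epsilon^n\,\frac{\omega_0|\kappa_0|^n+\delta}{\omega_0-\delta}.
\]
On $[0,t_0]$ it is $O(\epsilon^{n+1})$, by the last claim of Lemma~\ref{l.lower}. We let $\epsilon\downarrow0$ and then $\delta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.ladder}]
\emph{Part 1.} Taking total masses in $\bv=\bu\bR*\sum_k\bM^{*k}$ gives $\bpi=\bu\widehat\bR\sum_k\widehat\bM^k$. All entries of $\bu\widehat\bR$ are positive, so the matrix series converges and $\varrho<1$. The omitted terms form a non-negative measure of mass
\[
 \lambda^{-1}\bu\widehat\bR\sum_{k>n}\widehat\bM^k\bd=\lambda^{-1}\bpi\widehat\bM^{n+1}\bd .
\]
This measure has no atom at zero, because $\bK$ has a density.

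\emph{Part 2.} For each stable $\epsilon$ we have $\|\widehat\bP\|\le\|\widehat\bH\|<1$. So $\bR$ has an exponential moment, and \eqref{e.Yk} holds with constants depending on $\epsilon$. Part~1 of Theorem~\ref{t.main} therefore covers the case $n<m$. For $n\ge m$ and small $\epsilon$, \eqref{e.dominated} and Lemma~\ref{l.lower} give
\[
 c^{n+2}\epsilon^{n+1}a_m\le\psi_\epsilon-\varphi^\circ_{n,\epsilon}\le2C(C\epsilon)^{n+1}a_m,\qquad\psi_\epsilon\ge c^{m+1}\epsilon^ma_m .
\]
This proves the upper bound. Averaging the first inequality and using \eqref{e.limit}, we get $c^{n+2}\epsilon^{n+1}\le\err(\varphi^\circ_{n,\epsilon})\,\phi(\xi_{\epsilon,\epsilon})$. The lower bound follows, as $\phi(\xi_{\epsilon,\epsilon})=O(\epsilon^m)$.

\emph{Part 3.} Now $\epsilon$ is fixed, and constants may depend on it. We adapt the usual proof of Kesten's bound to matrices. Relation \eqref{e.Ktail} holds because $\bQ$ is irreducible. Moreover, $\overline F_h(t)\le\mu_h(a_1(t-1)-a_1(t))=o(a_1(t))$ and $\overline\bR(t)=o(a_1(t))$. By Lemma~\ref{l.subexp}, $\overline\bM(t)/a_1(t)$ has a finite limit, and
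\[
 \frac1{a_1(t)}\int_{[0,t]}a_1(t-x)\,\bM(dx)=\frac{\overline{\bM*F_h^e}(t)-\overline\bM(t)}{a_1(t)}\longrightarrow\widehat\bM .
\]
Fix $\varrho<q'<q<1$, and put $\bh=\sum_k(\widehat\bM/q')^k\be$. Then $\bh\ge\be$ and $\widehat\bM\bh\le q'\bh$. Choose $t_0$ such that $\int_{[0,t]}a_1(t-x)\bM(dx)\bh\le qa_1(t)\bh$ for $t\ge t_0$. Let $\beta_k$ be the least number with $\overline{\bM^{*k}}(t)\bh\le\beta_ka_1(t)\bh$ for all $t\ge0$, so that $\beta_0=0$. For $t\ge t_0$,
\[
 \overline{\bM^{*(k+1)}}(t)\bh=\overline\bM(t)\widehat\bM^k\bh+\int_{[0,t]}\bM(dx)\,\overline{\bM^{*k}}(t-x)\bh\le(Cq^k+q\beta_k)a_1(t)\bh .
\]
For $t<t_0$, the left-hand side is at most $q^{k+1}\bh\le Cq^ka_1(t)\bh$. Hence $\beta_{k+1}\le Cq^k+q\beta_k$, and so $\overline{\bM^{*k}}\le Ckq^ka_1$ on $\mathbb R$ for $k\ge1$. Convolving with $\bR$ and using $b_1\le Ca_1$ gives $\epsilon^k\ell_k\le Ckq^ka_1$. Since $\psi_\epsilon\ge ca_1$, we conclude that $\limsup_n\err(\varphi^\circ_{n,\epsilon})^{1/n}\le q$, for every $q\in(\varrho,1)$.

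Conversely, $\widehat\bK\be=\mu_h\bd$, so $\widehat\bM\be\le C\bd$. Part~1 at $t=0$ then gives
\[
 \err(\varphi^\circ_{n,\epsilon})\ge\bpi\widehat\bM^{n+1}\bd/\lambda\ge c\,\bpi\widehat\bM^{n+2}\be\ge c\,\varrho^{n+2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.example}]
We refer to the second case as $\vartheta=\infty$. In both cases, for fixed $b\ge0$ and fixed integer $l\ge0$,
\begin{equation}\label{e.f}
 \sum_{j'\ge j}2^{bj'}f_{j'}\le C2^{bj}f_j,\qquad\qquad2^{bj}f_{j-l}^2=o(f_{j+1})\quad\text{as }j\to\infty .
\end{equation}
We generate each summand of $S_k$ by choosing a \emph{type} $j$ with probability $2^jf_j/\mu_h$, and then a uniform point of $[0,2^j]$. For integers $i,k\ge0$, put
\[
 J_{i,k}(t)=\E\big[(S_k-t)^i;S_k>t\big]/i!,\qquad\qquad\eta_{i,j}=2^{(i+1)j}f_{j+1}/f_j .
\]
Then $J_{0,k}=a_k$ and $\int_t^\infty J_{i,k}(s)\,ds=J_{i+1,k}(t)$. We claim that, for fixed $i\ge0$ and $k\ge1$, all large $j$, and all $y\in[-2^{j-2},2^{j-1}]$,
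\begin{equation}\label{e.claim}
 c\le\frac{J_{i,k}(2^j+y)}{f_j\big(J_{i+1,k-1}(y)+\eta_{i,j}\big)}\le C .
\end{equation}

To see this, let $t=2^j+y$, and fix $l$ with $2^l\ge4k$. The event that $X_k$ has type $j$ contributes to $J_{i,k}(t)$ exactly
\begin{equation}\label{e.typej}
 \mu_h^{-1}f_j\big(J_{i+1,k-1}(y)-J_{i+1,k-1}(t)\big).
\end{equation}
For the upper bound, let $j'$ be the largest type among the $k$ summands, so that $S_k\le k2^{j'}$. The event $j'=j$ contributes at most $k$ times \eqref{e.typej}. By \eqref{e.f}, the event $j'>j$ contributes at most $Cf_j\eta_{i,j}$. If $j'<j$ and $S_k>t$, then two summands exceed $2^{j-2}/k$, and so have type at least $j-l$. This event contributes at most $C2^{(i+2)j}f_{j-l}^2=o(f_{j+1})$, and $f_{j+1}\le f_j\eta_{i,j}$.

For the lower bound, add to \eqref{e.typej} the contribution of the event that $X_k$ has type $j+1$ and exceeds $7\cdot2^{j-2}$. This contribution is at least $cf_j\eta_{i,j}$. The subtracted term in \eqref{e.typej} is negligible. Indeed, $S_{k-1}>t$ requires a type of at least $j-l$, so $f_jJ_{i+1,k-1}(t)\le C2^{(i+2)j}f_{j-l}^2=o(f_{j+1})$. This proves \eqref{e.claim}.

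Call the pair $(i,k)$ \emph{good} if $J_{i,k+1}\le CJ_{i,k}$ on $\mathbb R$ for some $C$. No pair $(i,0)$ is good, since $J_{i,0}(0)=0$. Let $k\ge1$. The ratio $J_{i,k+1}/J_{i,k}$ is bounded on every half-line $(-\infty,t_0]$, and the points $2^j+y$ in \eqref{e.claim} cover all large $t$. We distinguish two cases.
\begin{enumerate}
\item If $\vartheta\le i+1$, then $\eta_{i,j}=2^{(i+1-\vartheta)j-\vartheta/2}$ is bounded away from zero. As $X_k$ has all moments, $J_{i+1,k}\le C(J_{i+1,k-1}+1)$. By \eqref{e.claim}, the pair $(i,k)$ is good.
\item If $\vartheta>i+1$, then $\eta_{i,j}\to0$. By \eqref{e.claim}, the pair $(i,k)$ is good if $(i+1,k-1)$ is good. The converse follows from \eqref{e.claim} by letting $j\to\infty$ with $y$ fixed.
\end{enumerate}
Following the chain $(0,k),(1,k-1),\dots,(k,0)$, we see that $(0,k)$ is good if and only if $\vartheta\le k$. This completes the proof.
\end{proof}

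\begin{thebibliography}{99}
\bibitem{ABV21} H.~Albrecher, M.~Bladt and E.~Vatamidou. Efficient simulation of ruin probabilities when claims are mixtures of heavy and light tails. \emph{Methodol. Comput. Appl. Probab.} 23 (2021). arXiv:2006.07447.
\bibitem{A91} S.~Asmussen. Ladder heights and the Markov-modulated M/G/1 queue. \emph{Stochastic Process. Appl.} 37 (1991), 313--326.
\bibitem{B90} M.~Brown. Error bounds for exponential approximations of geometric convolutions. \emph{Ann. Probab.} 18 (1990), 1388--1402.
\bibitem{FKZ13} S.~Foss, D.~Korshunov and S.~Zachary. \emph{An Introduction to Heavy-Tailed and Subexponential Distributions}, 2nd ed. Springer, 2013.
\bibitem{GA19} D.~J.~Geiger and A.~Adekpedjou. On corrected phase-type approximations of the time value of ruin with heavy tails. \emph{Stat. Risk Model.} 36 (2019).
\bibitem{JL98} P.~R.~Jelenkovi\'c and A.~A.~Lazar. Subexponential asymptotics of a Markov-modulated random walk with queueing applications. \emph{J. Appl. Probab.} 35 (1998), 325--347.
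\bibitem{K90} C.~Kl\"uppelberg. Asymptotic ordering of distribution functions and convolution semigroups. \emph{Semigroup Forum} 40 (1990), 77--92.
\bibitem{L91} D.~M.~Lucantoni. New results on the single server queue with a batch Markovian arrival process. \emph{Stochastic Models} 7 (1991), 1--46.
\bibitem{PV20} Z.~Palmowski and E.~Vatamidou. Phase-type approximations perturbed by a heavy-tailed component for the Gerber--Shiu function of risk processes with two-sided jumps. \emph{Stochastic Models} 36 (2020). arXiv:2006.07463.
\bibitem{SW05} T.~Shimura and T.~Watanabe. Infinite divisibility and generalized subexponentiality. \emph{Bernoulli} 11 (2005), 445--469.
\bibitem{Takine01} T.~Takine. Subexponential asymptotics of the waiting time distribution in a single-server queue with multiple Markovian arrival streams. \emph{Stochastic Models} 17 (2001), 429--448.
\bibitem{TH94} T.~Takine and T.~Hasegawa. The workload in the MAP/G/1 queue with state-dependent services: its application to a queue with preemptive resume priority. \emph{Stochastic Models} 10 (1994), 183--204.
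\bibitem{VAVZ13} E.~Vatamidou, I.~J.~B.~F.~Adan, M.~Vlasiou and B.~Zwart. Corrected phase-type approximations of heavy-tailed risk models using perturbation analysis. \emph{Insurance Math. Econom.} 53 (2013), 366--378.
\bibitem{VAVZ14} E.~Vatamidou, I.~J.~B.~F.~Adan, M.~Vlasiou and B.~Zwart. Corrected phase-type approximations of heavy-tailed queueing models in a Markovian environment. \emph{Stochastic Models} 30 (2014). arXiv:1405.4853.
\bibitem{XFW15} H.~Xu, S.~Foss and Y.~Wang. Convolution and convolution-root properties of long-tailed distributions. \emph{Extremes} 18 (2015). arXiv:1501.07458.
\end{thebibliography}

\end{document}
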